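# Random Mixup Beats Non-Adaptive Gaussian Linear Queries for Covariance-Faithful Data Release

Claude

*Autonomous unpublished manuscript*

#### Abstract

Private mixup publishes noisy sums of about $m$ secretly sampled records. Its "sweet spot" in $m$ has been explained for least squares with a fixed release size. This leaves open whether mixing still helps once the features, the release size and the post-processing are optimized. We prove that it does for the following task. Given $n\ge d$ records in the unit ball of $\mathbb R^d$, publish one synthetic record, with bounded fourth moment, whose second-moment matrix is within trace distance $\alpha$ of that of the data.

Mixup achieves this under $(\epsilon,\delta)$-differential privacy with $O(d\log(1/\delta)/(\alpha\epsilon))$ records. For every $\eta>0$ and a small enough constant $\alpha=\alpha(\eta)$, adding Gaussian noise to non-adaptive linear queries requires $\Omega(d^{3/2-\eta}/\epsilon)$ records when $\epsilon\le1$ and $\delta\le\epsilon/10$. Queries that treat each record differently require $\Omega(d^{-\eta}\min\{d^{3/2}/\epsilon,d/\epsilon^2\})$ records.

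We also locate the sweet spot. Consider non-adaptive feature extractors shared by all records, noise multipliers with $\sigma^{-2}\le c(\eta)\ln d$, and the usual central-limit privacy parameter. Every near-optimal degree for this task then lies in $[d^{1-4\eta},d^{1+4\eta}]$. The lower bounds adapt a technique from the theory of positive semidefinite rank.

## 1 Introduction

A data owner who wants to publish private synthetic data has two simple options. The first is to measure statistics of the data, add Gaussian noise, and generate records from the answers (McKenna et al., 2019; Harder et al., 2021). The second is to publish noisy random mixtures of the records, as in DPMix (Lee et al., 2019) and DPFMix (Li et al., 2022).

The second option has a parameter, the number $m$ of records in a mixture. Lee et al. (2019) observed that utility peaks at an intermediate value of $m$. Li et al. (2022) reproduced the peak in an upper bound on the error of least squares, and found experimentally that good features improve utility considerably.

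These results do not show that mixing is needed. The peak might disappear with a better estimator, better features or a longer release. With arbitrary features, the endpoint $m=n$ already includes every non-adaptive version of the first option. Moreover, subsampling is usually regarded as a way to save computation at some cost in accuracy (Räisä et al., 2024). So can an intermediate degree accomplish something that neither endpoint can?

We answer yes. The task is to publish one record whose second-moment matrix is close to that of the data. The table gives the number of records for a small constant accuracy $\alpha=\alpha(\eta)$, assuming $n\ge d$, $\epsilon\le1$ and $\delta\le\min\{\epsilon/10,10^{-5}/n\}$.

| $(\epsilon,\delta)$-private mechanism | Records | Result |
|---|---|---|
| Any mechanism | $\Omega(d/\epsilon)$ | Proposition 4.3 |
| Mixup of degree $\Theta(d\log(1/\delta))$ | $O(d\log(1/\delta)/\epsilon)$ | Theorem 2.2 |
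| Non-adaptive Gaussian linear queries | $\Omega(d^{3/2-\eta}/\epsilon)$ | Corollary 4.1 |
| The same, with a separate feature map for each record | $\Omega(d^{-\eta}\min\{d^{3/2}/\epsilon,\ d/\epsilon^2\})$ | Corollary 4.1 |
| Non-interactive pure local privacy, $\epsilon=1$ | $\Omega(d^{3-\eta})$ | Theorem 4.2 |

About $d^{3/2}/\epsilon$ records suffice to estimate the entire second-moment matrix. Thus, for Gaussian linear queries, producing one faithful record is nearly as expensive as learning the matrix. Mixup avoids this cost and is optimal up to a logarithm.

Our main result, Theorem 3.1, is a lower bound for mixup itself. It covers every degree, release size, non-adaptive shared feature extractor and post-processing, under a mild lower bound on the noise. It shows that the best degree for this task is close to $d$, and that moving polynomially away from $d$ in either direction has a polynomial cost.

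The upper bounds are elementary and use known ideas, credited in Appendix A. The contribution is the lower bounds. Their proof adapts the degree-reduction method of Lee, Raghavendra and Steurer (2015).

## 2 Random Feature Mixup and Faithful Records

Let $\mathbb B^d$ be the Euclidean unit ball. A dataset is $S=(x_1,\dots,x_n)\in(\mathbb B^d)^n$, and neighboring datasets differ by replacing one record. Put $\Sigma_S=\frac1n\sum_ix_ix_i^\top$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and trace norms.

> **Algorithm 1** Random feature mixup
>
> **Input:** dataset $S$, degree $m\in[1,n]$, release size $T$, noise multiplier $\sigma$, extractors $\phi_{ti}:\mathbb B^d\to\mathbb B^{d'}$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Draw independent secret $a_{ti}\sim\mathrm{Bernoulli}(m/n)$ and $G_t\sim\mathcal N(0,I)$.
> 2. Publish $Z_t=\sum_{i=1}^na_{ti}\phi_{ti}(x_i)+\sigma G_t$.

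**Feature extractors:** The extractors are arbitrary measurable maps into any finite dimension $d'$. They may be random, but are chosen independently of the data and the release. They are *shared* if $\phi_{ti}$ does not depend on $i$, and *individual* otherwise. DPFMix is a shared case after concatenating and rescaling features and labels, with $\sigma^{-2}=\sigma_x^{-2}+\sigma_y^{-2}$.

**Privacy and mixing parameters:** Define

$$
\mu=\frac mn\sqrt{T\left(e^{1/\sigma^2}-1\right)},\qquad \kappa=\frac{m(n-m)}{n\sigma^2}.\tag{1}
$$

The first is the central-limit Gaussian differential privacy (GDP) parameter of Bu et al. (2020), used by Li et al. (2022). It is an asymptotic privacy guarantee, so we state exact $(\epsilon,\delta)$ guarantees separately. The second compares the variance due to mixing with the variance of the added noise. Since $e^s-1\ge\max\{s,s^2\}$ for $s\ge0$,

$$
(\mu n)^2\ge Tm^2/\sigma^2\ge Tm\kappa,\qquad (\mu n)^2\ge T\kappa^2.\tag{2}
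$$

**Definition 2.1.** A mechanism is *$\alpha$-faithful* if some randomized post-processing produces $Y\in\mathbb R^d$ such that, for every dataset $S$,

$$
\left\|\mathbb E\,YY^\top-\Sigma_S\right\|_*\le\alpha,\qquad\mathbb E\|Y\|^4\le16.
$$

The post-processing may use the extractors, and the expectations include their randomness.

The fourth-moment condition excludes matching the matrix through rare, enormous outputs.

**Theorem 2.2.** *Let $0<\alpha\le1/2$.*

*(a) If $2d/\alpha\le m\le n/2$, Algorithm 1 with the identity extractor, $T=2$ and $\sigma^2=\alpha m/(2d)$ is $\alpha$-faithful and has $\mu n\le\sqrt{8md/\alpha}$.*

*(b) Let $\epsilon,\delta\in(0,1]$, $m=64d\ln(2/\delta)/\alpha$ and $n\ge2m/\epsilon$. Then the mechanism in (a) is $(\epsilon,\delta)$-differentially private.*

*(c) For any $m$, $T$ and $\sigma\ge1$ with $\mu n\ge3d^{3/2}/\alpha$, Algorithm 1 with the extractor $x\mapsto xx^\top$ is $\alpha$-faithful.*

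The proof is in Appendix B. In part (a), the synthetic record is a rescaled difference of two rows.

## 3 Optimizing the Mixup Degree over Feature Extractors

### 3.1 Main Results

**Theorem 3.1.** *For every $\eta\in(0,1/4)$ there are $\alpha\in(0,1/100]$, $c\in(0,1)$ and $d_0$ with the following property. Let $n\ge d\ge d_0$ and $\sigma^{-2}\le c\ln d$. Assume that the extractors are shared, or that $\mu^2n\le d^{1-\eta}$. If Algorithm 1 is $\alpha$-faithful, then:*

*(a) $\displaystyle\mu n\ge\frac{d^{3/2-\eta}}{\sqrt{1+\kappa}}$;*

*(b) $\mu n\ge d^{3/2-\eta}$ whenever $\kappa\sqrt T\le d^{1-\eta}$.*

The proof is in Appendices C and D.

To compare degrees, let $R^*(m)$ be the infimum of $\mu n$ over all $\alpha$-faithful instances of Algorithm 1 with degree $m$, shared extractors and $\sigma^{-2}\le c\ln d$. The release size and feature dimension are unrestricted.

**Corollary 3.2.** *For every $\eta\in(0,1/4)$ there are $\alpha,c>0$ and $d_0$ such that, for $n\ge d\ge d_0$ and $1\le m\le n$,*

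$$
d^{-\eta}\max\left\{\frac{d^{3/2}}{\sqrt m},\ \min\left\{\sqrt{md},\ d^{3/2}\right\}\right\}\le R^*(m)\le\frac{3d^{3/2}}\alpha.
$$

*Moreover, $R^*(n)\ge d^{3/2-\eta}$, and $R^*(m)\le\sqrt{8md/\alpha}$ for $2d/\alpha\le m\le n/2$.*

*In particular, if $n\ge4d/\alpha$ then $R^*(2d/\alpha)\le4d/\alpha$, whereas*

$$
R^*(m)\le d^{1+\eta}\quad\Longrightarrow\quad d^{1-4\eta}\le m\le d^{1+4\eta}.
$$

*If $n\ge d^2$, all these statements also hold with individual extractors allowed.*

*Proof.* Apply Theorem 3.1 with $\eta/2$. Part (a) and $1+\kappa\le2m\ln d$ give the first term of the maximum.

By part (b), either $\mu n\ge d^{3/2-\eta/2}$ or $\kappa\sqrt T>d^{1-\eta/2}$. In the latter case (2) gives $(\mu n)^2\ge md^{1-\eta/2}$. This proves the second term. At $m=n$ we have $\kappa=0$, so the former case holds.

The upper bounds follow from Theorem 2.2. Finally, if $n\ge d^2$ and $\mu^2n>d^{1-\eta/2}$, then $(\mu n)^2>d^{3-\eta/2}$, and all the lower bounds hold automatically. ∎

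### 3.2 Proof Idea and Discussion

The hard datasets contain about $\alpha d$ random unit vectors $v_j$, with frequencies $\lambda_j$. A faithful record must have typical amplitude about $\sqrt{\lambda_j}$ along $v_j$. Sampling fluctuations supply this square root automatically. A linear query depends linearly on $\lambda_j$.

We make each frequency a nonnegative quadratic polynomial in a short bit string $z$, choosing a polynomial that is not a sum of squares of low degree. The answers to linear queries are then quadratic in $z$ too. A few noisy coefficients can generate the release for every $z$, and these coefficients reveal little about any single $v_j$.

A matrix inequality shows that the energies $\mathbb E\langle v_j,Y\rangle^2$ must then pass a test satisfied by all low-degree sums of squares. The frequencies fail this test. When $\kappa$ is small, a truncated expansion extends the argument to mixup.

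The results have four limitations:

- Features chosen adaptively from earlier answers are not covered.
- The constant $\alpha$ is small and depends on $\eta$.
- For $1\ll m\ll d$, we know $R^*(m)$ only between $d^{3/2-\eta}/\sqrt m$ and $O(d^{3/2})$.
- Repeating Theorem 2.2(a) to obtain $T$ independent records costs $\mu n\asymp d\sqrt T$. This beats matrix estimation only for $T\ll d$.

### 3.3 Comparison with Theorem 3.1 in Li et al. (2022)

Eliminating $\sigma$ from (1) gives

$$
\kappa=\frac{m(n-m)}n\ln\left(1+\frac{\mu^2n^2}{m^2T}\right).
$$

The privacy term in the least squares bound of Li et al. is proportional to $\kappa^{-1/2}$, and their sweet spot comes from maximizing $\kappa$ for fixed $T$. That is an upper bound for one estimator and one feature map.

Theorem 3.1 shows that, for faithful release, the same quantity limits every shared feature map and every post-processing. The plain mixup record has error $d/\kappa$. No choice of shared features reaches $\mu n=O(d)$ unless $\kappa=\Omega(d^{1-2\eta})$.

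## 4 Comparisons with Other Methods

Proofs for this section are in Appendix E. Unless specified otherwise, $\eta$ and $\alpha$ are as in Theorem 3.1 and $d$ is large enough in terms of $\eta$.

### 4.1 Gaussian Linear Queries

Consider the release

$$
\sum_{i=1}^n\phi_i(x_i)+\mathcal N(0,\mu_0^{-2}I),\qquad\|\phi_i(x)\|\le1,\tag{3}
$$

with public, possibly random, non-adaptive extractors. It is exactly $\mu_0$-GDP under deletion of a record's contribution (Dong et al., 2022). The shared case includes fixed workloads of marginals, factorization mechanisms and random-feature mean embeddings.

**Corollary 4.1.** *If $n\ge d$ and (3) is $\alpha$-faithful, then*

$$
n\ge\frac{d^{3/2-\eta}}{\mu_0}\ \text{ for shared extractors},\qquad n\ge d^{-\eta}\min\left\{\frac{d^{3/2}}{\mu_0},\frac d{\mu_0^2}\right\}\ \text{ for individual extractors}.
$$

*Both bounds are attained up to a factor $O(d^\eta)$. If (3) is $(\epsilon,\delta)$-differentially private for every realization of the extractors, with $\epsilon\le1$ and $\delta\le\epsilon/10$, the lower bounds hold with $\mu_0=2\epsilon$.*

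The rate $d/\mu_0^2$ is attained by giving each record a public random sign, which is itself a form of mixing. So at a constant privacy budget, public mixing weights suffice. At a small budget, secret weights improve the dependence from $\epsilon^{-2}$ to $\epsilon^{-1}$.

### 4.2 Local Privacy

**Theorem 4.2.** *Every $\alpha$-faithful non-interactive protocol with pure $1$-local differential privacy has $n\ge d^{3-\eta}$ users. This allows public randomness and a different randomizer for each user.*

### 4.3 Arbitrary Private Mechanisms

**Proposition 4.3.** *Let $d\ge2$, $\epsilon\le1$ and $\delta\le10^{-5}/n$. Every $(1/100)$-faithful, $(\epsilon,\delta)$-differentially private mechanism has $n\ge\lfloor d/2\rfloor/\epsilon$.*

## 5 Conclusion

For covariance-faithful release at small constant error, mixup of intermediate degree is optimal among private mechanisms up to a logarithm. It saves nearly a factor $\sqrt d$ over non-adaptive Gaussian linear queries, and its sweet spot survives optimization over shared features, release size and post-processing. It remains open whether every degree $m\le d^{1-\eta}$ requires $\mu n$ close to $d^{3/2}$, and how many rounds of adaptive measurement can replace mixing.

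## A Related Works

**Mixing and private sampling.** Random linear combinations of records were used to release second moments by Blocki et al. (2012); see Lev et al. (2026) for recent work. Raskhodnikova et al. (2021) initiated the study of private sampling, and Proposition 4.3 is analogous to their bound for discrete distributions. Ghazi et al. (2023) used random linear combinations to show that sampling a Gaussian can be cheaper than learning it. Theorem 2.2(a) follows the same principle. Zare Moayedi et al. (2026) study multiple Gaussian samples. Our question is which classes of mechanisms can obtain this kind of saving.

**Covariance estimation.** Theorem 2.2(c) is essentially the mechanism of Dwork et al. (2014). Kamath et al. (2022) prove $d^{3/2}$ lower bounds for covariance estimation. Such bounds apply to all private mechanisms, including mixup, so they cannot give our separation.

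**Restricted mechanisms.** Edmonds et al. (2020) characterize linear query release under non-interactive local privacy. Dagan and Feldman (2020) prove that some local learning tasks need interaction. Cheu and Ullman (2021) give lower bounds for shuffle privacy and pan-privacy. These arguments construct distributions that are hard to distinguish. Ours reveals the frequencies to the analyst and restricts the second moments of whatever the analyst generates.

**Borrowed tools.** Lemma C.3 is a trace-moment variant of the degree reduction of Lee, Raghavendra and Steurer (2015), applied to a design of Nisan and Wigderson (1994). The first step of Proposition C.4 is a reconstruction bound in the style of Balle et al. (2022). Lemma C.5 adapts the rejection sampling of Kasiviswanathan et al. (2011) and Bassily and Smith (2015).

## B Proof of Theorem 2.2

We use two standard facts. An $r\times d$ standard Gaussian matrix $W$ satisfies $\mathbb E\|W\|\le\sqrt r+\sqrt d$ and $\mathbb E\|W\|^2\le(\sqrt r+\sqrt d)^2+1$. Independent symmetric vectors $X_i$ satisfy

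$$
\mathbb E\Big\|\sum_iX_i\Big\|^4\le3\Big(\sum_i\mathbb E\|X_i\|^2\Big)^2+\sum_i\mathbb E\|X_i\|^4.\tag{4}
$$

Write $q=m/n$ from now on.

*(a)* Set $Y=(Z_1-Z_2)/\sqrt{2m(1-q)}$. The variables $a_{1i}-a_{2i}$ are independent and symmetric, with second and fourth moments $2q(1-q)$. Hence $\mathbb EYY^\top=\Sigma_S+I/\kappa$, and the error is $d/\kappa\le\alpha$. By (4),

$$
\mathbb E\|Y\|^4\le3(1+\alpha)^2+\frac1{2m(1-q)}+3\alpha^2\le16.
$$

Since $\sigma\ge1$, we have $(\mu n)^2\le4m^2/\sigma^2=8md/\alpha$.

*(b)* Here $\sigma^2=32\ln(2/\delta)$. Fix neighboring datasets and one row. Let $Q_0$ be its law when the differing record is omitted, and $Q_1,Q_1'$ its laws when that record is included. These are pairwise $(1/2,\delta)$-indistinguishable by the Gaussian mechanism with sensitivity $2$ (Dwork and Roth, 2014, Theorem A.1). Thus, for every event $E$,

$$
Q_1(E)\le Q_1'(E)+(e^{1/2}-1)\min\{Q_0(E),Q_1'(E)\}+\delta.
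$$

Multiplying by $q$ and adding $(1-q)Q_0(E)$ shows that a row is $(q,q\delta)$-private. Compose the two rows and use $2q\le\epsilon\le1$.

*(c)* Symmetrize $\sum_tZ_t/(mT)$ to obtain $\hat\Sigma=\Sigma'+\tau W'$. Here $\Sigma'\succeq0$, $\mathbb E\Sigma'=\Sigma_S$ and $\mathbb E(\operatorname{tr}\Sigma')^2\le2$. The matrix $W'$ is the symmetric part of a standard Gaussian matrix, and

$$
\tau=\frac\sigma{m\sqrt T}\le\frac{\sqrt2}{\mu n}\le\frac\alpha{2d^{3/2}}.
$$

Draw $Y\sim\mathcal N(0,\hat\Sigma_+)$, where $\hat\Sigma_+$ is the positive part. As $\|\hat\Sigma_+-\hat\Sigma\|_*\le d\tau\|W'\|$, the error is at most $2d^{3/2}\tau\le\alpha$. Also $\operatorname{tr}\hat\Sigma_+\le\operatorname{tr}\Sigma'+d\tau\|W'\|$, so $\mathbb E\|Y\|^4\le3(\sqrt2+\sqrt5/4)^2<16$. ∎

## C Tools for the Lower Bounds

Fix $\eta$ and set

$$
\zeta=\eta/10,\quad p=\lceil6/\zeta\rceil+4,\quad k=\lceil4p/\zeta\rceil,\quad\ell=2k+1,\quad c=\zeta/(6p^3).
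$$

Throughout, $C$ denotes a constant depending only on $\eta$, and $d$ is large enough in terms of $\eta$.

### C.1 A Test for Sums of Squares

**Lemma C.1** (Grigoriev, 2001; Laurent, 2003). *On $\{\pm1\}^{2k+1}$, the function $f(z)=(z_1+\dots+z_{2k+1})^2-1$ is not a sum of squares of polynomials of degree at most $k$.*

The function $f$ takes integer values in $[0,\ell^2]$. These sums of squares form a closed convex cone. By separation and scaling, there are $\pi:\{\pm1\}^\ell\to[-1,1]$ and $\beta\in(0,1]$ such that, under the uniform measure,

$$
\mathbb E[\pi f]=-\beta,\qquad\mathbb E[\pi h^2]\ge0\quad\text{whenever }\deg h\le k.\tag{5}
$$

We take $\alpha=\beta/(100\ell^2)$.

Choose a prime $p_0$ with $\max\{\ell,d^{1/(k+1)}\}\le p_0\le Cd^{1/(k+1)}$, and let $D=\ell p_0$. Take the graphs, over $\ell$ fixed points, of polynomials of degree at most $k$ over $\mathbb F_{p_0}$. This gives ordered $\ell$-subsets $E_1,\dots,E_d$ of $[D]$ with pairwise intersections of size at most $k$.

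From now on $z$ is uniform on $\{\pm1\}^D$. Put $f_j(z)=f(z_{E_j})$, $\pi_j(z)=\pi(z_{E_j})$ and $\chi_A(z)=\prod_{i\in A}z_i$. The number $M$ of sets $A\subseteq[D]$ with $|A|\le2p$ satisfies

$$
M\le(D+1)^{2p}\le Cd^{\zeta/2}.\tag{6}
$$

**Lemma C.2.** *Let $V=(v_1,\dots,v_r)$ be independent uniform unit vectors, independent of $z$, with $r\le\alpha d$. Let $\lambda_j=c_0f_j(z)$, where $1/(2r\ell^2)\le c_0\le1/(r\ell^2)$. If*

$$
\Big\|\mathbb E[YY^\top\mid V,z]-\sum_j\lambda_jv_jv_j^\top\Big\|_*\le2\alpha
$$

*almost surely, then $\mathbb E\sum_j(\pi_j+3\alpha)\langle v_j,Y\rangle^2\le-9\alpha$.*

*Proof.* Write $v_j$ as the direction of a $\mathcal N(0,I/d)$ vector. Jensen's inequality over the lengths and the Gaussian matrix bound give $\mathbb E\|\sum_jv_jv_j^\top\|\le5$. Since $|\pi_j|\le1$, the same bound holds for $\sum_j\pi_jv_jv_j^\top$.

We have $\sum_j\lambda_j\le1$ and $\mathbb E\langle v_i,v_j\rangle^2=1/d$ for $i\ne j$. Therefore

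$$
\mathbb E\sum_j\pi_j\langle v_j,Y\rangle^2\le-rc_0\beta+r/d+10\alpha\le-39\alpha.
$$

Finally, $\mathbb E\sum_j\langle v_j,Y\rangle^2\le5(1+2\alpha)\le10$. ∎

### C.2 A Matrix Inequality

**Lemma C.3.** *Let $P_j$, indexed by a subset of $[d]$, be fixed positive semidefinite $d\times d$ matrices. With probability at least $1-d^{-3}$ over $z$,*

$$
\sum_j(\pi_j(z)+2\alpha)P_j\succeq-C(\ln d)^{k+1}\max_j\|P_j\|\cdot I.
$$

*Proof.* Assume some $P_j\ne0$. Set $h=\lceil6\alpha^{-1}\ln d\rceil$ and $K=(h\ell)^{k+1}$. Define

$$
N=\sum_jP_j+4K\alpha^{-2}\max_j\|P_j\|\,I,\qquad A_j=N^{-1/2}P_jN^{-1/2}.
$$

Then $\sum_jA_j\preceq I$ and $\|A_j\|\le\alpha^2/(4K)$. The matrix $F(z)=I-\sum_j\pi_j(z)A_j$ is positive semidefinite and has degree at most $\ell$ in $z$. With $m_i=\mathbb E\operatorname{tr}F^i$,

$$
m_{2h+1}-m_{2h}=-\sum_j\mathbb E\,\pi_j\|F^hA_j^{1/2}\|_F^2.
$$

Split $F^h=F_j^{\rm lo}+F_j^{\rm hi}$, where $F_j^{\rm hi}$ collects the Fourier terms $\chi_A$ with $|A\cap E_j|>k$. Conditioning on the coordinates outside $E_j$ and using (5) gives $\mathbb E\,\pi_j\|F_j^{\rm lo}A_j^{1/2}\|_F^2\ge0$. By orthogonality, $\mathbb E\|F_j^{\rm lo}A_j^{1/2}\|_F^2\le\mathbb E\|F^hA_j^{1/2}\|_F^2$. Factoring the difference of squares and applying Cauchy–Schwarz yields

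$$
m_{2h+1}-m_{2h}\le2\Big(\sum_j\mathbb E\|F_j^{\rm hi}A_j^{1/2}\|_F^2\Big)^{1/2}\Big(\sum_j\mathbb E\|F^hA_j^{1/2}\|_F^2\Big)^{1/2}.
$$

The second sum is at most $m_{2h}$.

For the first sum, every Fourier term of $F^h$ has $|A|\le h\ell$. Each $(k+1)$-subset of $A$ lies in at most one $E_j$, so the term occurs in at most $K$ of the $F_j^{\rm hi}$. By Parseval's identity, the first sum is at most $\alpha^2m_{2h}/4$. Hence $m_{2h+1}\le(1+\alpha)m_{2h}$.

Hölder's inequality gives $m_{2h}\le d^{1/(2h+1)}m_{2h+1}^{2h/(2h+1)}$. It follows that $m_{2h+1}\le d(1+\alpha)^{2h+1}$, and

$$
\mathbb P(\|F\|>1+2\alpha)\le d\,e^{-(2h+1)\alpha/3}\le d^{-3}.
$$

Outside this event, $\sum_j\pi_jP_j\succeq-2\alpha N$, which is the claim. ∎

### C.3 Low-Degree Gaussian Observations

Let $V=(v_j)_{j\in\mathcal B}$ be independent uniform unit vectors, where $\mathcal B\subseteq[d]$. Let $\Omega$ be auxiliary randomness, with $V,\Omega,z$ independent.

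A vector-valued function $g(V,\Omega,z)$ is a *signal of influence $\Gamma$* if the following two conditions hold. First, it is a polynomial of degree at most $2p$ in $z$. Second, for each $j$ there is another such polynomial $g^{(j)}$, not depending on $v_j$, with

$$
\mathbb P\Big(\max_z\|g-g^{(j)}\|>\Gamma\Big)\le d^{-4}.
$$

An observation $O$, generated from $(V,\Omega,z)$, is *weak* if for each $j$ there is an observation $O^{(j)}$, generated without using $v_j$, with the following property. Outside an event of probability $Cd^{-2}$, the laws of $O$ and $O^{(j)}$ given $(V,\Omega,z)$ are $(2/\ln d,Cd^{-2})$-indistinguishable. A weak observation may depend on $z$ arbitrarily.

**Proposition C.4.** *Let $g$ have influence $\Gamma$, let $O$ be weak, and let $G$ be independent standard Gaussian noise. If $Y$ is a randomized function of $(g+G,O,\Omega,z)$ with $\|Y\|^2\le16/\alpha$, then*

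$$
\mathbb E\sum_{j\in\mathcal B}(\pi_j+3\alpha)\langle v_j,Y\rangle^2\ge-\frac{C(\ln d)^{k+2}(1+d^{\zeta/2}\Gamma^2)}d.
$$

*Proof.* Write $g=\sum_{|A|\le2p}\hat g_A\chi_A(z)$. Put $\Xi_A=\hat g_A+G_A/\sqrt M$, with independent standard Gaussian $G_A$. Given $(V,\Omega,z)$, the vector $\sum_A\Xi_A\chi_A(z)$ has the law of $g+G$, so we may generate $g+G$ in this way. Define

$$
P_j=\mathbb E[v_jv_j^\top\mid\Xi,\Omega,V_{-j}].
$$

The family $(P_j)$ is independent of $z$.

*Step 1: the matrices $P_j$ are small.* Let $e_j(\Xi,\Omega,V_{-j})$ be a top unit eigenvector of $P_j$. Form $\Xi^{(j)}$ from $g^{(j)}$ as $\Xi$ was formed from $g$. The spherical cap bound gives

$$
\mathbb P\left(d\,\langle v_j,e_j(\Xi^{(j)},\Omega,V_{-j})\rangle^2>x\right)\le2e^{-x/2}.
$$

Outside an event of probability $d^{-4}$, the laws of $\Xi$ and $\Xi^{(j)}$ given $(V,\Omega)$ are Gaussians at squared Mahalanobis distance at most $M\Gamma^2$. This follows from Parseval's identity. Their likelihood ratio then has second moment at most $e^{M\Gamma^2}$.

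Take $x=2M\Gamma^2+16\ln d$. Cauchy–Schwarz gives

$$
\mathbb P\left(d\,\langle v_j,e_j(\Xi,\Omega,V_{-j})\rangle^2>x\right)\le d^{-4}+\sqrt{2e^{M\Gamma^2-x/2}}\le3d^{-4}.
$$

Now $\|P_j\|$ is at most $x/d$ plus the conditional probability of this event. Therefore

$$
\mathbb E\max_j\|P_j\|\le(x+1)/d.\tag{7}
$$

*Step 2: replacing $v_jv_j^\top$ by $P_j$.* Let $Y^{(j)}$ be the output when $O$ is replaced by $O^{(j)}$. The joint laws of $(V,\Omega,z,\Xi,Y)$ and $(V,\Omega,z,\Xi,Y^{(j)})$ are $(2/\ln d,Cd^{-2})$-indistinguishable. Thus any bounded function $\Psi$ of these variables satisfies

$$
|\mathbb E\Psi(Y)-\mathbb E\Psi(Y^{(j)})|\le\frac C{\ln d}\mathbb E|\Psi(Y^{(j)})|+Cd^{-2}\sup|\Psi|.\tag{8}
$$

Given $(\Xi,\Omega,V_{-j})$, the pair $(z,Y^{(j)})$ is independent of $v_j$. Hence, for every function $w(z)$,

$$
\mathbb E\,w\langle v_j,Y^{(j)}\rangle^2=\mathbb E\,w\,Y^{(j)\top}P_jY^{(j)}.
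$$

For $w=1$, the common value is at most $2\mathbb E\langle v_j,Y\rangle^2+Cd^{-2}$. For $w=\pi_j+2\alpha$, apply (8) to both sides. Since $C/\ln d\le\alpha$, we obtain

$$
\mathbb E(\pi_j+3\alpha)\langle v_j,Y\rangle^2\ge\mathbb E(\pi_j+2\alpha)Y^\top P_jY-Cd^{-2}.
$$

*Step 3.* Sum over $j$ and apply Lemma C.3 conditionally on $(P_j)$. Its failure event contributes at most $Cd^{-2}$ in absolute value, because $\|P_j\|\le1$. Equations (6) and (7) finish the proof. ∎

### C.4 Sampling from Noisy Density Values

**Lemma C.5.** *Let $Q,\bar Q$ be probability measures and let $w$ be $\bar Q$-integrable. Put*

$$
\xi=\|Q-w\bar Q\|_1+\int_{\{w\notin[1/3,3]\}}(1+|w|)\,d\bar Q.
$$

*Draw $y_1,\dots,y_L$ independently from $\bar Q$, and observe $o_l=\sqrt L\,w(y_l)+\mathcal N(0,1)$ with independent noises. A fixed randomized function of $(y_l,o_l)_{l\le L}$ has law within total variation $8\xi+2e^{-L/18}$ of $Q$.*

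*Proof.* Accept $y_l$ with probability $o_l/(4\sqrt L)$, clipped to $[0,1]$. Return the first accepted point, or $y_1$ if there is none.

Let $a(y)$ be the acceptance probability given $y$. If $w(y)\in[1/3,3]$, a Gaussian tail bound gives $|4a(y)-w(y)|\le e^{-L/18}$. Otherwise the difference is at most $4+|w(y)|$. Thus

$$
\|4a\bar Q-Q\|_1\le\xi':=4\xi+e^{-L/18}.
$$

The claim is trivial if $\xi'>1/2$. Otherwise each point is accepted with probability at least $1/8$, and an accepted point has law within $\xi'$ of $Q$. The total error is at most $\xi'+e^{-L/8}\le2\xi'$. ∎

## D Proof of Theorem 3.1

Write $R=\mu n$ and $s=\sigma^{-2}$. We may assume $R\le d^{3/2}$.

Replace $Y$ by zero whenever $\|Y\|^2>16/\alpha$. By the fourth-moment condition, its error in trace norm is now at most $2\alpha$.

### D.1 The Hard Datasets

Let $r\in[\alpha d/2,\alpha d]$ be an integer chosen below. Draw independent uniform unit vectors $v_1,\dots,v_r$, called *atoms*. Put $b=\lfloor n/(r\ell^2)\rfloor\ge1$. Reserve disjoint sets $H_j\subseteq[n]$ of $b\ell^2\le n/r$ positions, one for each atom.

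A position $i\in H_j$ holds $v_j$ if $\theta_i=1$. All remaining positions hold zero. The indicators $\theta_i$ are chosen as follows.

- For shared extractors, exactly the first $bf_j(z)$ positions of $H_j$ have $\theta_i=1$.
- For individual extractors, $\theta_i=\mathbf 1\{U_i<f_j(z)/\ell^2\}$, with independent uniform $U_i\in[0,1]$.

In both cases Lemma C.2 applies with $c_0=b/n$. Hence

$$
\mathbb E\sum_{j=1}^r(\pi_j+3\alpha)\langle v_j,Y\rangle^2\le-9\alpha.\tag{9}
$$

For $i\in H_j$, put $\psi_{ti}=\sqrt2\,\phi_{ti}(v_j)/\sigma$, so $\|\psi_{ti}\|^2\le2s$. For a set $H$ of reserved positions, define

$$
Z_t'=q\sum_{i\in H}\theta_i\psi_{ti}+G_t',\qquad Z_t''=\sum_{i\in H}\theta_i(a_{ti}-q)\psi_{ti}+G_t'',\tag{10}
$$

with independent standard Gaussian noises. The scaled row $\sqrt2Z_t/\sigma$ is distributed as $Z_t'+Z_t''$ plus the contributions of all records other than those with $i\in H$ and $\theta_i=1$.

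### D.2 Expanding the Mixing Fluctuations

Put $\rho=d^\zeta\kappa/n$ and $L=\lceil18\ln(Td^3)\rceil$. We have

$$
L\sqrt T\kappa\le C(1+\sqrt T\kappa)\ln d.\tag{11}
$$

This is immediate for $T\le d^7$. For larger $T$, (2) gives $\kappa\le d^3/T$, so the left side is at most $LT^{-1/14}\le C$.

Let $y_{tl}\sim\gamma:=\mathcal N(0,I_{d'})$ be independent for $t\le T$ and $l\le L$. Write $\theta_I=\prod_{i\in I}\theta_i$.

**Lemma D.1.** *Suppose $|H|\rho\le d^{-\zeta}$. There are vectors $u_I''\in\mathbb R^{TL}$, for $I\subseteq H$ with $|I|<p$, such that:*

*(i) $u_I''$ depends only on $(y_{tl})$ and the multiset $\{(\psi_{ti})_{t\le T}:i\in I\}$;*

*(ii) $(\mathbb E_y\|u_I''\|^p)^{1/p}\le L\sqrt T\rho^{|I|}$;*

*(iii) for all values of $\psi$ and $\theta$, a fixed randomized function of $(y_{tl})$ and $\sum_I\theta_Iu_I''+\mathcal N(0,I)$ has law within total variation $Cd^{-3}$ of $(Z_t'')_{t\le T}$.*

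*Proof.* Fix a row and omit $t$. Let $\nu_i$ be the law of $(a_i-q)\psi_i$. Let $\Delta_I$ be the density, relative to $\gamma$, of the convolution of $\gamma$ with all the signed measures $\nu_i-\delta_0$ for $i\in I$. We first show that

$$
\|\Delta_I\|_{L^p(\gamma)}\le\rho^{|I|}\qquad(|I|\le p).\tag{12}
$$

Since $\vartheta=a_i-q$ has mean zero, Taylor's formula gives

$$
\mathbb EF(x+\vartheta\psi_i)-F(x)=\mathbb E\,\vartheta^2\int_0^1(1-u)\,\partial_{\psi_i}^2F(x+u\vartheta\psi_i)\,du.
$$

Apply this, for each $i\in I$, to $F_y(x)=\exp(\langle y,x\rangle-\|x\|^2/2)$. Then $\Delta_I(y)$ is $(q(1-q)/2)^{|I|}$ times an average, over points with $\|x\|\le p\sqrt{2s}$, of

$$
\Big(\prod_{i\in I}\partial_{\psi_i}^2\Big)F_y(x)=F_y(x)\,\mathbb E_{G\sim\gamma}\prod_{i\in I}\big((y-x+\sqrt{-1}\,G)^\top\psi_i\big)^2.
$$

We have $\|F_y(x)\|_{L^{2p}(\gamma)}\le e^{2p^3s}$. Each linear factor has $L^{4p^2}$ norm at most $\sqrt{2s}\,(p\sqrt{2s}+4p)$. Hölder's inequality therefore gives

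$$
\|\Delta_I\|_{L^p(\gamma)}\le\left(32p^2e^{3p^3s}\,q(1-q)s\right)^{|I|}.
$$

Since $q(1-q)s=\kappa/n$ and $s\le c\ln d$, this proves (12).

Let $Q$ be the law of $Z''$. Put $w=\sum_{|I|<p}\theta_I\Delta_I$ and $\omega=|H|\rho$. Expand the convolution of the measures $\delta_0+(\nu_i-\delta_0)$ over positions with $\theta_i=1$. Group the terms of order at least $p$ according to their $p$ smallest indices $I$. Each group is $\Delta_I\gamma$ convolved with a probability measure. Therefore $\|Q-w\gamma\|_1\le\omega^p$.

Also $\|w-1\|_{L^p(\gamma)}\le2\omega$. On $\{|w-1|>2/3\}$ we have $1+|w|\le4(3|w-1|/2)^p$. So Lemma C.5 applies with $\xi\le5(3\omega)^p$.

Set $u_I''=(\sqrt L\,\Delta_{t,I}(y_{tl}))_{t,l}$. Property (i) is clear, and (ii) follows from (12) and Minkowski's inequality. By (2), $T\omega^2\le d^{2\zeta}T\kappa^2\le d^{3+2\zeta}$. Also $\omega^{p-2}\le d^{-6-2\zeta}$. Summing the errors of Lemma C.5 over the rows proves (iii). ∎

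### D.3 A Bound for Blocks of Atoms

**Lemma D.2.** *Let $r_0\ge d^\zeta$ divide $r$. Suppose that either*

$$
\text{(A)}\quad r_0\kappa/r\le d^{-2\zeta},\qquad\text{or}\qquad\text{(B)}\quad\kappa\sqrt T\le d^{1-\eta}.
$$

*Then $(1+R)^2\ge d^{2-7\zeta}r_0$.*

*Proof.* Partition the atoms into blocks of size $r_0$. Fix a block $\mathcal B$ and put $H=\bigcup_{j\in\mathcal B}H_j$. Let $\Omega$ consist of the extractors, the variables $U_i$ and $y_{tl}$, and the atoms outside $\mathcal B$. The release can be generated from $(\Omega,z)$ and the two observations in (10).

We will use the following Gaussian tail bound. Two Gaussians with identity covariance and means within $d^{-\zeta}$ are $(1/\ln d,d^{-2})$-indistinguishable.

*Step 1: a Gaussian observation.* Let $u_{\{i\}}'=(q\psi_{ti})_{t\le T}$, and let $u_I'=0$ for $|I|\ne1$. By (2), $\|u_{\{i\}}'\|\le\sqrt2R/n$.

In case (A), Lemma D.1 applies to $H$, and we set $u_I=(u_I',u_I'')$. Up to total variation $Cd^{-3}$, the release can be generated from $(\Omega,z)$ and $u+G$, where $u=\sum_I\theta_Iu_I$.

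In case (B), set $u_I=u_I'$ and keep $Z''=(Z_t'')_t$ as a side observation. To bound its dependence on $v_j$, apply Lemma D.1 to $H_j$, using fresh points $y_{tl}$. This is allowed because $|H_j|\rho\le d^\zeta\kappa/r\le d^{-\zeta}$. By (11),

$$
\Big\|\sum_{\emptyset\ne I\subseteq H_j}\|u_I''\|\Big\|_{L^p}\le\frac{2d^\zeta L\sqrt T\kappa}r\le d^{-2\zeta}.
$$

The sum is thus at most $d^{-\zeta}$ except with probability $d^{-6}$. Use Lemma D.1(iii) with the actual $\theta$ and with $\theta=0$, and then add the independent contributions of the other atoms. It follows that $Z''$ is $(1/\ln d,Cd^{-2})$-indistinguishable from its version with $H_j$ omitted.

*Step 2: the influence of one atom.* Put $\Lambda=d^{2\zeta}(1+R)$. In both cases, (2), (11) and Lemma D.1 give

$$
\sum_{I\ni i}\big\|\,\|u_I\|\,\big\|_{L^p}\le2\Lambda/n\qquad(i\in H).\tag{13}
$$

Indeed, each term is at most $(\Lambda/n)\rho^{|I|-1}$. In case (A), these bounds sum to at most $(\Lambda/n)e^{|H|\rho}$. In case (B), only singletons occur.

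The part of $u$ involving $v_j$ is $u^{[j]}=\sum_{I\cap H_j\ne\emptyset}\theta_Iu_I$. Summing (13) over $H_j$ and using Markov's inequality,

$$
\mathbb P\Big(\max_\theta\|u^{[j]}\|>2d^\zeta\Lambda/r\Big)\le d^{-6}.\tag{14}
$$

*Step 3: shared extractors.* Here $u_I$ depends on $I$ only through the numbers $k_j=|I\cap H_j|$. Collecting equal terms gives coefficients $\prod_j\binom{bf_j(z)}{k_j}$. These have degree at most $2p$ in $z$, because each $f_j$ is quadratic. Thus $g=u$ is a signal of influence $2d^\zeta\Lambda/r$, with $g^{(j)}=u-u^{[j]}$.

*Step 4: individual extractors.* Let $\bar u=\mathbb E_Uu$, which has degree at most $2p$ in $z$. We can generate $u+G$ from

$$
\sqrt2\,\bar u+G_1\qquad\text{and}\qquad O_1=\sqrt2(u-\bar u)+G_2,
$$

with independent standard Gaussian noises. By (14), $g=\sqrt2\,\bar u$ has influence at most $3d^\zeta\Lambda/r$.

It remains to control $O_1$. Changing $U_i$ changes $u^{[j]}$ by at most

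$$
c_i=\sum_{I\ni i,\ I\cap H_j\ne\emptyset}\|u_I\|.
$$

By (13), $\|c_i\|_{L^p}\le2\Lambda/n$ and $\sum_i\|c_i\|_{L^p}\le2p\Lambda/r$. Minkowski's and Markov's inequalities give $\sum_ic_i^2\le4pd^{2\zeta}\Lambda^2/(nr)$ except with probability $d^{-6}$.

The Efron–Stein inequality gives $\mathbb E_U\|u^{[j]}-\mathbb E_Uu^{[j]}\|^2\le\sum_ic_i^2$. Apply McDiarmid's inequality to this norm. Except with probability $2d^{-4}$,

$$
\sqrt2\,\|u^{[j]}-\mathbb E_Uu^{[j]}\|\le Cd^{3\zeta}\sqrt{\frac{(1+\mu^2n)\ln d}d}\le d^{-\zeta}.
$$

The last step uses $\mu^2n\le d^{1-\eta}$. So $O_1$ is weak. In case (B), the pair $(O_1,Z'')$ is weak by composition.

*Step 5: summing over blocks.* In every case, Proposition C.4 applies with $\Gamma\le Cd^{3\zeta-1}(1+R)$. Sum its conclusion over the $r/r_0$ blocks. The total variation errors contribute at most $Cd^{-2}$. Comparing with (9) gives

$$
r_0\le C(\ln d)^{k+2}\left(1+d^{13\zeta/2-2}(1+R)^2\right).
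$$

Since $r_0\ge d^\zeta$, the lemma follows. ∎

### D.4 Choosing the Block Size

Whenever Lemma D.2 applies, it gives $R\ge1$ and hence $4R^2\ge d^{2-7\zeta}r_0$.

*Part (a).* If $1+\kappa>d^{1-5\zeta}$, then $R\ge\kappa$ by (2). So $R^2(1+\kappa)\ge d^{3-15\zeta}/4\ge d^{3-2\eta}$.

Otherwise take $r_0=\lfloor d^{1-3\zeta}/(1+\kappa)\rfloor\ge d^\zeta$. Let $r$ be the largest multiple of $r_0$ not exceeding $\alpha d$. Condition (A) holds, and Lemma D.2 gives

$$
R^2(1+\kappa)\ge d^{3-10\zeta}/8\ge d^{3-2\eta}.
$$

*Part (b).* Take $r_0=r=\lfloor\alpha d\rfloor$ and use condition (B). Then $R^2\ge\alpha d^{3-7\zeta}/8\ge d^{3-2\eta}$. ∎

## E Proofs for Section 4

### E.1 Proof of Corollary 4.1

The release (3) is the average of $T$ rows of Algorithm 1 with $m=n$ and $\sigma=\sqrt T/\mu_0$. Here $\kappa=0$, and $\mu\to\mu_0$ as $T\to\infty$.

For large $T$, Theorem 3.1 gives $\mu n\ge d^{3/2-\eta}$ in the shared case. In the individual case, either this holds or $\mu^2n>d^{1-\eta}$. Letting $T\to\infty$ proves both lower bounds.

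The estimator in Theorem 2.2(c) uses only the average of the rows, so $n=O(d^{3/2}/\mu_0)$ suffices. Alternatively, let $\phi_i(x)=\varepsilon_ix$ with public random signs, and divide (3) by $\sqrt n$. The result has second moment $\Sigma_S+I/(\mu_0^2n)$. By (4), it is $\alpha$-faithful once $n\ge d/(\alpha\mu_0^2)$.

Finally, $(\epsilon,\delta)$-indistinguishable laws have total variation at most $\epsilon/2+\delta\le0.6\epsilon$. Gaussians at Mahalanobis distance $2\epsilon$ have total variation $2\Phi(\epsilon)-1\ge0.68\epsilon$, where $\Phi$ is the standard normal distribution function. Hence $\mu_0\|\phi_i(x)-\phi_i(0)\|\le2\epsilon$. Subtracting $\phi_i(0)$ and rescaling puts the mechanism in form (3) with parameter $2\epsilon$. ∎

### E.2 Proof of Theorem 4.2

Assume $n\le d^3$, and truncate $Y$ as in Appendix D. Take $r=\lfloor\alpha d\rfloor$ random atoms and $\lambda_j=f_j(z)/(r\ell^2)$. Independently give each user the record $v_j$ with probability $\lambda_j$, and zero with the remaining probability. Lemma C.2 gives (9).

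Condition on the public randomness. Let $\bar Q_i$ be user $i$'s output law on input zero. On input $x$, its output has a density $h_i(y,x)\in[e^{-1},e]$ relative to $\bar Q_i$. Given $(V,z)$, the reports are independent, with densities

$$
w_i(y)=1+\sum_j\lambda_j\big(h_i(y,v_j)-1\big)\in[1/3,3].
$$

Apply Lemma C.5 with $\xi=0$ and $L=\lceil108\ln d\rceil$. Up to total variation $2d^{-3}$, the reports can be generated from independent points $y_{il}\sim\bar Q_i$ and a Gaussian observation of $g=(\sqrt L\,w_i(y_{il}))_{i,l}$.

This signal is quadratic in $z$. Deleting atom $j$ changes each $w_i$ by at most $2/r$, so its influence is at most $2L\sqrt n/r$. Proposition C.4 and (9) give

$$
d\le C(\ln d)^{k+2}\left(1+d^{\zeta/2}L^2n/r^2\right).
$$

Therefore $n\ge d^{3-\eta}$. ∎

### E.3 Proof of Proposition 4.3

Replace $Y$ by zero when $\|Y\|^2>1600$. Its error is then at most $0.02$.

Suppose $n<\lfloor d/2\rfloor/\epsilon$. Put $r=\min\{n,\lfloor d/2\rfloor\}$ and $b=\lfloor n/r\rfloor$. Then $b\epsilon\le1$ and $n/2\le br\le n$.

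For an $r$-subset $J\subset[d]$, let $S_J$ contain $b$ copies of each coordinate vector indexed by $J$, padded with zeros. Choose $J$ uniformly with a uniform ordering, and choose $j\in J$ uniformly. Form $J'$ by replacing $j$, in its position, with a uniform element outside $J$. Given $J'$, the index $j$ is uniform outside $J'$. Faithfulness gives

$$
\mathbb E\,Y_j(S_J)^2\ge0.48/r,\qquad\mathbb E\,Y_j(S_{J'})^2\le0.02/(d-r)\le0.02/r.
$$

The two datasets differ in $b$ records. By group privacy, their outputs are $(1,eb\delta)$-indistinguishable. Hence

$$
0.48\le e\,(0.02+1600\,n\delta)<0.1,
$$

a contradiction. ∎
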